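# Regularity of the shooting mapping by one integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that positivity of the second variation makes the derivative of the shooting mapping injective, for smooth optimal control problems with fixed initial state and free final state. The main case is that of a scalar control with a bang arc followed by a singular arc of order one, the control being discontinuous at the junction. The same identity handles a second-order state constraint with one boundary arc or one touch point, when the control is continuous and the strong Legendre condition and the usual nondegeneracy conditions hold. No auxiliary optimization problem is used.

**Keywords:** Optimal control, shooting algorithm, singular arc, state constraint, second variation.

## 1. INTRODUCTION

A shooting algorithm replaces the optimality system of a control problem by a finite dimensional equation $\mathcal S(\xi)=0$. The Newton or Gauss-Newton method converges locally quadratically to a zero $\bar\xi$ that is *regular*, meaning that $D\mathcal S(\bar\xi)$ is injective. Bonnans [2013] derives regularity from second order conditions in several situations. We take as its main result Theorem 15, on singular arcs, whose shooting formulation is presented there as new. We reprove it in section 3. Its two regularity results on state constraints, Theorems 10 and 11, are reproved in section 4.

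The earlier proofs introduce a linear-quadratic problem, derive its optimality system, and identify this system with the linearized shooting equations. This says that an element of the kernel of $D\mathcal S$ gives a *stationary point* of the second variation. It is enough to know that it gives a *zero* of the second variation, and this follows by differentiating the product of the costate and state variations. The auxiliary problem, its multipliers and the identification of the two systems then disappear.

The device goes back to Jacobi's theory, where the second variation along a solution of the accessory equations reduces to boundary terms, see Bliss [1946]. Our contribution is to apply it directly to the shooting trajectories, whose junction times move. Apart from calculus, we use only the implicit function theorem (IFT) and the basic theory of ODEs.

## 2. VARIATIONS OF SHOOTING TRAJECTORIES

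### 2.1 Framework

The cost is $\phi(y_T)$, the dynamics is $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$, and the state constraint, if any, is $g(y_t)\le0$. All data are $C^\infty$. Costates are row vectors and $H=pf(u,y)$. We write $H''$ for the Hessian of $H$ w.r.t. $(u,y)$, and $[w]=w_+-w_-$ for the jump of $w$ at a junction time.

The shooting parameter $\xi$ is close to a reference value $\bar\xi$. It includes the junction times $\tau_i\in(0,T)$, which divide $[0,T]$ into arcs. By a *shooting family* we mean functions $(u,y,p,\lambda)$ that on each arc are smooth in $(\xi,t)$, extend smoothly beyond the ends of the arc, and satisfy

$$\dot y=f(u,y),\qquad -\dot p=pf_y(u,y)+\lambda g'(y),\tag{1}$$

with $y$ continuous and $y_0=y^0$ fixed. The scalar $\lambda$ is zero except on boundary arcs of the state constraint. The first block of the shooting mapping is always $\mathcal S_1:=\phi'(y_T)-p_T$.

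Fix a direction $\delta\xi$. Let $\delta$ denote the derivative at $\bar\xi$ in this direction, taken arc by arc at fixed $t$, and set $(v,z,q):=(\delta u,\delta y,\delta p)$. In formulas involving variations, coefficients are evaluated at $\bar\xi$. By (1), $z_0=0$, and on each arc

$$\dot z=f_yz+f_uv,\qquad -\dot q=qf_y+v^\top H_{uy}+z^\top H_{yy}+\lambda z^\top g''+\delta\lambda\,g'.\tag{2}$$

If $w$ is smooth in $(\xi,t)$ and $\tau$ is a junction time, the chain rule gives

$$\delta(w_\tau)=(\delta w)_\tau+\dot w_\tau\,\delta\tau.\tag{3}$$

In particular, if $w$ is continuous across $\tau$ for all $\xi$, then $[\delta w]=-[\dot w]\,\delta\tau$.

### 2.2 The basic identity

Set
$$\Omega:=\phi''(\bar y_T)(z_T)^2+\int_0^T\big(H''(v,z)^2+\lambda g''(z)^2\big)\,dt .$$

**Lemma 1.** If $\delta\mathcal S_1=0$, then

$$\Omega=\sum_i[qz](\tau_i)+\int_0^T\big(\delta(pf_u)\,v-\delta\lambda\,g'z\big)\,dt.\tag{4}$$

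*Proof.* We have $\delta(pf_u)=qf_u+v^\top H_{uu}+z^\top H_{yu}$. So, by (2),
$$\frac{d}{dt}(qz)=\delta(pf_u)\,v-\delta\lambda\,g'z-H''(v,z)^2-\lambda g''(z)^2 .$$
Integrate over the arcs, using $z_0=0$ and $q_T=z_T^\top\phi''(\bar y_T)$. $\square$

## 3. A SINGULAR ARC

### 3.1 Framework and shooting mapping

Let $m=1$ and $f=f_0(y)+uf_1(y)$, with the control constraint $u\ge0$ and no state constraint. Set $[F,G]:=F'G-G'F$ for vector fields, and $\Phi:=pf_1(y)=pf_u$. By (1), $\frac{d}{dt}\,pF(y)=p[F,f_0]+u\,p[F,f_1]$, whence

$$\dot\Phi=p[f_1,f_0],\qquad \ddot\Phi=p[[f_1,f_0],f_0]+u\,p[[f_1,f_0],f_1].$$

The reference extremal $(\bar u,\bar y,\bar p)$ solves (1), with $\bar p$ continuous and $\bar p_T=\phi'(\bar y_T)$. We assume that, for some $\bar\tau\in(0,T)$ and $\kappa>0$,

$$\begin{cases}\bar u=0\ \text{ on }(0,\bar\tau),\\ \bar u>\kappa\ \text{ and }\ \bar pf_1(\bar y)=0\ \text{ on }(\bar\tau,T),\\ \bar p\,[[f_1,f_0],f_1](\bar y)\neq0\ \text{ on }[\bar\tau,T].\end{cases}\tag{5}$$

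For an optimal control, the equality $\bar pf_1(\bar y)=0$ is given by Pontryagin's principle. We make no other use of optimality.

Near the singular arc, the equation $\ddot\Phi=0$ defines the smooth feedback
$$\Upsilon(y,p):=-\,p[[f_1,f_0],f_0](y)\,\big/\,p[[f_1,f_0],f_1](y).$$
Given $\xi=(p_0,\tau)$, integrate (1) with $u=0$ before $\tau$ and $u=\Upsilon(y,p)$ after $\tau$, keeping $(y,p)$ continuous. This is a shooting family. The shooting mapping is

$$\mathcal S(\xi):=\big(\phi'(y_T)-p_T,\ \ p_Tf_1(y_T),\ \ p_T[f_1,f_0](y_T)\big)=(\mathcal S_1,\Phi_T,\dot\Phi_T),$$

and it vanishes at $\bar\xi=(\bar p_0,\bar\tau)$.

### 3.2 Regularity of the zero

The augmented critical cone $C_A$ consists of the pairs $(v,a)\in L^1(0,T)\times\mathbb R$ with $v=0$ on $(0,\bar\tau)$. For such a pair, let $z=z[v,a]$ solve the first equation in (2), with $z_0=0$ and the jump $[z]=af_1(\bar y_{\bar\tau})$ at $\bar\tau$. Set

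$$Q(v,a):=\tfrac12\phi''(\bar y_T)(z_T)^2+\tfrac12\int_0^TH''(v,z)^2dt+a\,\bar p_{\bar\tau}f_1'(\bar y_{\bar\tau})\,\frac{z_{\bar\tau-}+z_{\bar\tau+}}2 .$$

**Theorem 2.** Let (5) hold, and let $Q(v,a)>0$ for all nonzero $(v,a)\in C_A$. Then $(\bar p_0,\bar\tau)$ is a regular zero of $\mathcal S$.

*Proof.* Let $D\mathcal S(\bar\xi)\delta\xi=0$, and set $a:=-\bar u_{\bar\tau+}\delta\tau$. At $\bar\tau$ we have $[\dot y]=\bar u_{\bar\tau+}f_1$ and $[\dot p]=-\bar u_{\bar\tau+}\bar pf_1'$. So (3) gives
$$[z]=af_1,\qquad [q]=-a\,\bar pf_1'.$$
Since $v=0$ on the first arc, $(v,a)\in C_A$ and $z=z[v,a]$.

For every $\xi$ we have $\ddot\Phi=0$ on the second arc, so that $\Phi_t=\mathcal S_2(\xi)+(t-T)\mathcal S_3(\xi)$ there. Hence $\delta\Phi=qf_1+\bar pf_1'z$ vanishes on this arc. The integral in (4) is therefore zero, and
$$\Omega=[qz]=q_+[z]+[q]z_-=a\,q_+f_1-a\,\bar pf_1'z_-=-a\,\bar pf_1'(z_++z_-).$$
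This says that $Q(v,a)=0$, and so $(v,a)=0$.

It follows that $z=0$ and, as $\bar u_{\bar\tau+}\ge\kappa$, that $\delta\tau=0$. Then $q$ is continuous and solves $-\dot q=qf_y$, with $q_T=0$ because $\delta\mathcal S_1=0$. Thus $\delta p_0=q_0=0$. $\square$

### 3.3 References for singular arcs

Theorem 2 is Theorem 15 of Bonnans [2013], with the same shooting mapping, cone and quadratic form. The proof given there relies on a lemma on the linearized singular control (Lemma 12) and on the analysis of a quadratic problem with an impulse (section 6.3). The latter comprises a nonnegativity lemma and the derivation of an optimality system with jumps. Above, the first lemma is replaced by the fact that $\Phi$ is affine in time, and the quadratic problem by Lemma 1.

The closest other result is that of Aronna et al. [2013], for a different shooting mapping that allows vector controls and endpoint constraints. Its proof passes through Goh's transformation and a linear-quadratic problem. Aronna et al. [2022] reduce problems with a first-order state constraint to that result.

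Quadratic forms with averaged jumps are due to Osmolovskii, see Milyutin and Osmolovskii [1998]. Related treatments of broken extremals are those of Osmolovskii and Lempio [2002], through Riccati equations with jumps, and of Agrachev and Motta [2026], through discontinuous Jacobi curves.

## 4. A STATE CONSTRAINT

### 4.1 Framework

The control is now unconstrained and $m$ is arbitrary. We impose $g(y_t)\le0$ and assume that $g'f_u\equiv0$. Then $g^{(1)}(y):=g'(y)f(u,y)$ does not depend on $u$, and we set $g^{(2)}(u,y):=g^{(1)}_y(y)f(u,y)$. For a row vector $w$ depending on time, let $Lw:=\dot w+wf_y$. Differentiating the two definitions shows that, along any trajectory,

$$Lg'=g^{(1)}_y,\qquad Lg^{(1)}_y=g^{(2)}_y,\qquad g'f_u=0,\qquad g^{(1)}_yf_u=g^{(2)}_u.\tag{6}$$

Throughout this section, the reference trajectory is feasible, $\bar u$ is **continuous**, and the contact set $I:=\{t;\ g(\bar y_t)=0\}$ lies in $(0,T)$. The multiplier is a measure $\mu\ge0$ supported in $I$, and

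$$-d\bar p=\bar pf_y\,dt+g'\,d\mu,\qquad \bar p_T=\phi'(\bar y_T),\qquad \bar pf_u=0.$$

We also assume the **strong Legendre condition**: $H_{uu}$ is uniformly positive definite along the reference extremal.

For $v\in L^2(0,T;\mathbb R^m)$, let $z=z[v]$ be the continuous solution of the first equation in (2) with $z_0=0$. The second variation and the strict critical cone are

$$Q(v):=\tfrac12\Big(\phi''(\bar y_T)(z_T)^2+\int_0^TH''(v,z)^2dt+\int_0^Tg''(z)^2d\mu\Big),$$
$$C_S:=\{v\in L^2;\ g'(\bar y_t)z_t[v]=0\ \text{ for all }t\in I\}.$$

### 4.2 Contribution of the junction times

Consider a shooting family that reduces to the reference extremal at $\bar\xi$, with junction times $\bar\tau_i\in I$. Suppose that for all $\xi$

$$pf_u=0\ \text{ on each arc},\qquad -[p(\tau_i)]=\alpha_i\,g'(y_{\tau_i})+\beta_i\,g^{(1)}_y(y_{\tau_i}).\tag{7}$$

Here $\alpha_i,\beta_i$ are smooth functions of $\xi$. At $\bar\xi$ we require that $\beta_i=0$, and that $\mu$ has density $\lambda$ on the arcs and mass $\alpha_i$ at $\bar\tau_i$.

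**Lemma 3.** For such a family, $z=z[v]$. If $\delta\mathcal S_1=0$ and $v\in C_S$, then

$$2Q(v)=-\sum_i(\delta\beta_i+\alpha_i\,\delta\tau_i)\;g^{(1)}_yz_{\bar\tau_i}.\tag{8}$$

*Proof.* Since $\bar u$ is continuous, $[\dot y]=0$ at $\bar\xi$. So $[z]=0$ by (3), and $z=z[v]$.

Fix a junction and drop its index. Denote by superscripts $\pm$ the smooth extensions of the two adjacent arcs, and let
$$w:=p^+-p^-+\alpha g'(y^-)+\beta g_y^{(1)}(y^-).$$
By (7), $w_\tau=0$ for all $\xi$. At $(\bar\xi,\bar\tau)$ we get, using (1) and (6),
$$\dot w=Lw=\alpha g^{(1)}_y-[\lambda]g',\qquad \delta w=[q]+\alpha z^\top g''+\delta\alpha\,g'+\delta\beta\,g^{(1)}_y .$$
By (3), $\delta w+\dot w\,\delta\tau=0$. Multiplying by $z_{\bar\tau}$ and using $g'z_{\bar\tau}=0$, we obtain
$$[qz]+\alpha g''(z)^2=-(\delta\beta+\alpha\,\delta\tau)\,g^{(1)}_yz .$$

The integral in (4) vanishes, since $pf_u=0$ for all $\xi$, $\delta\lambda=0$ outside $I$, and $g'z=0$ on $I$. As $2Q(v)=\Omega+\sum_i\alpha_ig''(z_{\bar\tau_i})^2$, the result follows. $\square$

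### 4.3 Shooting with a boundary arc

Let $I=[\bar\tau_1,\bar\tau_2]$ with $\bar\tau_1<\bar\tau_2$, and assume that

$$g^{(2)}_u(\bar u_t,\bar y_t)\ne0\ \text{ on }I,\qquad \frac d{dt}g^{(2)}(\bar u_t,\bar y_t)\neq0\ \text{ at }t=\bar\tau_1-\text{ and }t=\bar\tau_2+.\tag{9}$$

The parameter is $\xi=(p_0,\nu_1,\nu_2,\tau_1,\tau_2)$. The algorithm uses an alternative costate $\pi$ and multiplier $\eta$, denoted by $p^2$ and $\eta^2$ in Bonnans [2013]. Starting from $(y^0,p_0)$, one integrates

$$\begin{cases}\dot y=f(u,y),\qquad L\pi=-\eta g^{(2)}_y,\qquad \pi f_u+\eta g^{(2)}_u=0,\\ g^{(2)}(u,y)=0\ \text{ on }(\tau_1,\tau_2),\qquad \eta=0\ \text{ elsewhere},\\ -[\pi(\tau_1)]=\nu_1g'+\nu_2g^{(1)}_y,\qquad [\pi(\tau_2)]=0.\end{cases}\tag{10}$$

The shooting mapping is
$$\mathcal S(\xi):=\big(\phi'(y_T)-\pi_T,\ \ g(y_{\tau_1}),\ \ g^{(1)}(y_{\tau_1}),\ \ g^{(2)}(u_{\tau_1-},y_{\tau_1}),\ \ g^{(2)}(u_{\tau_2+},y_{\tau_2})\big).$$

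We return to the original costate for every $\xi$, by setting
$$p:=\pi-\dot\eta\,g'+\eta\,g^{(1)}_y$$
on each arc. By (6), $Lp=L\pi+\eta g^{(2)}_y-\ddot\eta\,g'$ and $pf_u=\pi f_u+\eta g^{(2)}_u$. So the equations for $\pi$ in (10) are equivalent to (1) and (7), with

$$\lambda=\ddot\eta,\qquad(\alpha_1,\beta_1)=(\nu_1+\dot\eta_{\tau_1+},\ \nu_2-\eta_{\tau_1+}),\qquad(\alpha_2,\beta_2)=(-\dot\eta_{\tau_2-},\ \eta_{\tau_2-}).$$

This computation remains valid when $\ddot\eta$ is a measure. The reference extremal therefore solves (10), with
$$\bar\eta_t:=\int_{(t,\bar\tau_2]}(s-t)\,d\mu_s\ \text{ on }(\bar\tau_1,\bar\tau_2),\qquad \bar\nu_1:=\mu(I),\qquad \bar\nu_2:=\bar\eta_{\bar\tau_1+}.$$
These values give $\beta_i=0$ and $\alpha_i=\mu(\{\bar\tau_i\})$. They define $\bar\xi$, and $\mathcal S(\bar\xi)=0$ because $\bar u$ is continuous and $g(\bar y)=0$ on $I$.

Along the reference extremal, the Jacobian of the algebraic equations in (10) w.r.t. their unknowns is $H_{uu}$ on the outer arcs. On the middle arc it is $H_{uu}$ bordered by $g^{(2)}_u\neq0$. Both matrices are invertible. By the IFT, (10) is a smooth ODE on each arc, and we have a family as in section 4.2.

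**Theorem 4.** In the setting of section 4.1, let $I=[\bar\tau_1,\bar\tau_2]$ and let (9) hold. If $Q(v)>0$ for all nonzero $v\in C_S$, then $\bar\xi$ is a regular zero of $\mathcal S$.

*Proof.* Let $D\mathcal S(\bar\xi)\delta\xi=0$. For every $\xi$, on the middle arc,
$$g^{(1)}(y_t)=\mathcal S_3(\xi),\qquad g(y_t)=\mathcal S_2(\xi)+(t-\tau_1)\mathcal S_3(\xi).$$
As $\mathcal S(\bar\xi)=0$, it follows that $g^{(1)}_yz=g'z=0$ on $I$. So $v\in C_S$, and $Q(v)=0$ by (8). Hence $(v,z)=0$. By (3) and (9), the relations $\delta\mathcal S_4=\delta\mathcal S_5=0$ now give $\delta\tau_1=\delta\tau_2=0$.

There remain $\delta p_0,\delta\nu_1,\delta\nu_2$. With $r:=\delta\pi$, differentiating (10) gives
$$Lr=-\delta\eta\,g^{(2)}_y,\qquad rf_u+\delta\eta\,g^{(2)}_u=0,$$
together with $r_T=0$ and $[r(\bar\tau_2)]=0$. On the outer arcs $\delta\eta=0$. On the middle arc, the second equation expresses $\delta\eta$ linearly in $r$. So $r$ solves a homogeneous linear ODE on $(\bar\tau_1,T]$ and vanishes there. Consequently
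$$r_{\bar\tau_1-}=\delta\nu_1g'+\delta\nu_2g^{(1)}_y .$$

On the first arc, $Lr=0$ and $rf_u=0$. At $\bar\tau_1-$ the latter reads $\delta\nu_2\,g^{(2)}_u=0$, so $\delta\nu_2=0$. Then $w:=r-\delta\nu_1g'(\bar y)$ vanishes at $\bar\tau_1-$, and $wf_u=0$ on the whole arc. Differentiating this equality at $\bar\tau_1-$ gives
$$0=(Lw)f_u=-\delta\nu_1\,g^{(2)}_u.$$
So $\delta\nu_1=0$. Hence $r=0$ on the first arc, and $\delta p_0=0$. $\square$

### 4.4 Shooting with a touch point

Let now $I=\{\bar\tau\}$ and $\bar\nu:=\mu(I)$. We assume the reducibility and qualification conditions

$$\gamma:=g^{(2)}(\bar u_{\bar\tau},\bar y_{\bar\tau})<0,\qquad g'(\bar y_{\bar\tau})z_{\bar\tau}[\hat v]\ne0\ \text{ for some }\hat v\in L^2.\tag{11}$$

Given $\xi=(p_0,\nu,\tau)$, integrate (1) with $\lambda=0$, $pf_u=0$ and $-[p(\tau)]=\nu g'(y_\tau)$. By the IFT, this is a family as in section 4.2, with $\alpha=\nu$ and $\beta=0$. The shooting mapping
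$$\mathcal S(\xi):=\big(\phi'(y_T)-p_T,\ g(y_\tau),\ g^{(1)}(y_\tau)\big)$$
vanishes at $\bar\xi=(\bar p_0,\bar\nu,\bar\tau)$. The relevant quadratic form is
$$Q_2(v):=Q(v)-\frac{\bar\nu}{2\gamma}\big(g^{(1)}_yz_{\bar\tau}[v]\big)^2 .$$

**Theorem 5.** In the setting of section 4.1, let $I=\{\bar\tau\}$ and let (11) hold. If $Q_2(v)>0$ for all nonzero $v\in C_S$, then $\bar\xi$ is a regular zero of $\mathcal S$.

*Proof.* Let $D\mathcal S(\bar\xi)\delta\xi=0$. By (3) and $g^{(1)}(\bar y_{\bar\tau})=0$, we have $g'z_{\bar\tau}=0$ and $g^{(1)}_yz_{\bar\tau}+\gamma\,\delta\tau=0$. So $v\in C_S$, and (8) reads $Q_2(v)=0$. Hence $(v,z)=0$ and $\delta\tau=0$.

Now $Lq=0$ and $qf_u=0$ on both arcs, and $q_T=0$. Thus $q=0$ after $\bar\tau$, and $q_{\bar\tau-}=\delta\nu\,g'$. The product $q\,z[\hat v]$ has derivative $qf_u\hat v=0$ on the first arc and vanishes at time $0$. Therefore $\delta\nu\,g'z_{\bar\tau}[\hat v]=0$. By (11), $\delta\nu=0$, whence $q=0$ and $\delta p_0=0$. $\square$

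### 4.5 References for state constraints

Theorems 4 and 5 contain Theorems 10 and 11 of Bonnans [2013], which assume coercivity where we assume positivity. We take $Q$ to be half the Hessian of the Lagrangian. Thus the factor $\frac12$ multiplies the integral in $d\mu$ too, although it is not printed in formula (75) of that paper. For the costate jump at a touch point we use the sign of its formula (92).

These results originate in Bonnans and Hermant [2007], and were extended to several constraints in Bonnans and Hermant [2009]. The alternative costate comes from Bryson et al. [1963], Jacobson et al. [1971] and Maurer [1979]. The coefficient $\delta\beta+\alpha\,\delta\tau$ in (8) has a counterpart in formula (73) of Bonnans [2013], where it is interpreted through a multiplier of an auxiliary problem with frozen junction times. Here it needs no interpretation, since on a boundary arc it is multiplied by zero. At a touch point, it produces the curvature term of $Q_2$ without differentiating a maximum function.

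## 5. SCOPE OF THE ARGUMENT

In all three proofs, positivity is applied only to the variations generated by the shooting parameters. It therefore suffices to assume it on the intersection of this finite dimensional space with the relevant critical cone.

We have not addressed the converse implications and more general arc structures of Bonnans and Hermant [2007, 2009], the endpoint constraints of Aronna et al. [2013], or the other topics of Bonnans [2013], such as discretization errors.
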